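# The price of domination in well-designed SPARQL queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Romero (PODS 2018) proved that well-designed SPARQL queries over AND, OPTIONAL and UNION can be evaluated in polynomial time if their *domination width* is bounded. We study how far this condition, and the algorithm behind it, can be simplified. Our main result concerns the total size of a set of conjunctive queries of treewidth $w$ whose outcomes determine the answers to a query of size $N$ and domination width $k$. For fixed $k\le w$, the worst-case size is $2^{\Theta(N)}$ if $w\le 2k-1$, between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$ if $2k\le w\le 3k-2$, and $N^{\Theta(\log N)}$ if $w\ge 3k-1$. These bounds are unconditional. Without UNION, linear size suffices.

We also construct queries of domination width $1$ for which every equivalent query of the same fragment has a UNION-free member of domination width $\Omega(N)$. Finally, we show that recognising domination width at most $k$ is $\Pi_2^p$-complete for every $k\geq 1$, which answers a question of Romero. Unless the polynomial hierarchy collapses, no $\Sigma_2^p$-recognisable class of bounded domination width can express all queries of domination width $1$ in polynomial size.

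## 1 Introduction

SPARQL is the query language for RDF data. Its *well-designed* fragment, due to Pérez et al. [14], restricts the OPTIONAL operator so that evaluation drops from PSPACE-complete to coNP-complete. Evaluation means deciding whether a given mapping is an answer to a given query over a given RDF graph. Throughout the paper, well-designed queries use only AND, OPTIONAL and top-level UNION.

Letelier et al. [12] identified the *locally tractable* classes of such queries, and further tractable classes were studied in [1, 13]. Romero [16] then obtained a full classification. If FPT $\ne$ W[1], a recursively enumerable class can be evaluated in polynomial time exactly when it has bounded *domination width*. His algorithm is based on the existential pebble game [10].

This theorem extends the classification of conjunctive queries (CQs) of bounded arity [5, 8]. For CQs, however, tractability has a simple explanation. A tractable query can be replaced by its core, which is no larger and has small treewidth, and after this the pebble game is no longer needed. Much the same holds for UNION-free well-designed queries, whose domination width equals the simpler *branch treewidth* [16]. With UNION, domination width is defined through an exponentially large family of CQs. This raises the following question: *can queries of bounded domination width be reduced to queries of small treewidth, and at what cost?*

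Our main contribution answers this question for a liberal notion of reduction. A *test suite* for a query is a set of CQs, fixed before the data is seen, whose outcomes determine whether a mapping is an answer. The outcomes may be combined in any way. Fix $k\le w$, and consider queries of domination width at most $k$ and size $N$, measured on their pattern forests. We prove, without complexity assumptions, that the smallest suite of treewidth at most $w$ has the following worst-case size (Theorem 3).

| Treewidth of the tests | Size of the suite |
|---|---|
| $k\le w\le 2k-1$ | $2^{\Theta(N)}$ |
| $2k\le w\le 3k-2$ | between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$ |
| $w\ge 3k-1$ | $N^{\Theta(\log N)}$ |

Thus quasi-polynomial size becomes possible exactly at treewidth $3k-1$, and no constant treewidth gives polynomial size.

We then consider rewritings that stay within the well-designed fragment. There, small treewidth may be unattainable at any cost. We construct queries of size $N$ and domination width $1$, with a single UNION, such that every equivalent well-designed query has a UNION-free member of branch treewidth $\Omega(N)$ (Theorem 4). Romero showed that his condition admits more queries than local tractability does. Our construction shows that it is also more expressive.

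Finally, we settle the *recognition problem*. Romero observed that deciding whether the domination width is at most $k$ is NP-complete without UNION and lies in $\Pi_2^p$ in general, and he asked whether the latter bound is tight [16, Section 5]. We show that it is. It is even $\Pi_2^p$-hard to distinguish width $1$ from width linear in the size of the query (Theorem 5). Nor can this hardness be avoided by a better choice of syntax. Unless $\Sigma_2^p=\Pi_2^p$, no class of bounded domination width with membership in $\Sigma_2^p$ contains a polynomial-size equivalent of every query of domination width $1$ (Theorem 6).

The closest earlier lower bounds concern different problems. Berkholz and Chen [3] proved exponential lower bounds for compiling general existential positive formulas into bounded-variable positive formulas. Barceló et al. [2] proved an exponential lower bound for acyclic overapproximations of CQs. We deal with exact evaluation of queries from a polynomial-time class, allow arbitrary Boolean combinations of tests, and cover every fixed pair $k\le w$.

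Our upper bounds combine Romero's correctness argument, the standard unravelling of the pebble game [10, 2], and a theorem of Bodlaender and Hagerup [4] on tree decompositions of small diameter. The thresholds $2k$ and $3k-1$ come from that theorem. Our lower bounds show that they also govern the size of arbitrary tests, whose decompositions may have any diameter. The counting step in the quasi-polynomial lower bound follows arguments for monotone formulas by Snir [17] and Komarath et al. [11].

**Organisation.** Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds for test suites. Section 5 treats well-designed rewritings, and Section 6 the recognition problem. Section 7 lists open questions.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms have base $2$.

**T-graphs and homomorphisms.** Let $\mathbf I$ and $\mathbf V$ be disjoint infinite sets of IRIs and variables. A *t-graph* is a finite set $S\subseteq(\mathbf I\cup\mathbf V)^3$ of triples, and $\mathrm{vars}(S)$ is its set of variables. An *RDF graph* is a t-graph without variables. A *mapping* is a partial function from $\mathbf V$ to $\mathbf I$. A *homomorphism* from $S$ to $S'$ is a function $h:\mathrm{vars}(S)\to\mathbf I\cup\mathbf V$ with $h(S)\subseteq S'$, where $h$ acts as the identity on IRIs.

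For a set $X$ of variables, $S\to_X S'$ means that some homomorphism from $S$ to $S'$ fixes every variable in $X\cap\mathrm{vars}(S)$. For a mapping $\mu$, we write $S\to^\mu G$ if some homomorphism from $S$ to $G$ agrees with $\mu$ wherever both are defined.

We often use a t-graph $S$ as an RDF graph by *freezing* its variables into new IRIs, which occur in none of the queries under discussion. The mapping $\mathrm{id}_X$ sends each variable of $X$ to its frozen copy. Thus $S'\to^{\mathrm{id}_X}S$ is the same as $S'\to_X S$.

**Treewidth and cores.** We use the following standard facts (see e.g. [6]). Every clique of a graph lies in a bag of any tree decomposition. Pairwise intersecting subtrees of a tree have a common node (the *Helly property*). A graph with $s\ge1$ vertices and treewidth at most $w$ has a decomposition of width at most $w$ with at most $s$ nodes. It also has a set of at most $w+1$ vertices whose removal leaves components with at most $s/2$ vertices each.

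The *Gaifman graph* of $(S,X)$ has vertex set $\mathrm{vars}(S)\setminus X$, and two distinct variables are adjacent if they share a triple. We let $\mathrm{tw}(S,X)$ be the maximum of its treewidth and $1$. The *core* of $(S,X)$ is a minimal $C\subseteq S$ with $S\to_X C$. It is unique up to renaming, and we put $\mathrm{ctw}(S,X)=\mathrm{tw}(C,X)$. If $S\to_X S'$ and $S'\subseteq S$, then $\mathrm{ctw}(S,X)\le\mathrm{tw}(S',X)$.

### 2.1 Pattern trees and pattern forests

A *well-designed pattern tree* (wdPT) is a rooted tree $\mathcal T$ in which each node $n$ carries a non-empty t-graph $\mathrm{pat}(n)$, and the nodes containing any given variable form a connected set. As in [16], all wdPTs are in *NR normal form*: each non-root node has a variable that its parent lacks. *Subtrees* always contain the root. A *child* of a subtree is a node outside it whose parent is inside. We write $\mathrm{pat}(\mathcal T)$ for the union of the labels of $\mathcal T$, and use $\mathrm{vars}(n)$ and $\mathrm{vars}(\mathcal T)$ accordingly. For every set $X$, at most one subtree of $\mathcal T$ has variable set $X$. We denote it by $\mathcal T^X$.

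A *well-designed pattern forest* (wdPF) is a finite set $\mathcal F=\{\mathcal T_i\}$ of wdPTs. Its *size* $|\mathcal F|$ is the sum of $|\mathrm{pat}(n)|$ over all nodes. Labels stand for AND, edges for OPTIONAL (OPT), and the set of trees for UNION. We identify well-designed queries with wdPFs through the usual polynomial-time translation [12, 15].

**Semantics.** Let $G$ be an RDF graph and $\mu$ a mapping with domain $X$. A tree $\mathcal T$ is *active* if $\mathcal T^X$ exists and $\mathrm{pat}(\mathcal T^X)\to^\mu G$. The mapping $\mu$ is a *solution* of $\mathcal T$, written $\mu\in[\![\mathcal T]\!]_G$, if $\mathcal T$ is active and no child $n$ of $\mathcal T^X$ has $\mathrm{pat}(n)\to^\mu G$ [12, 15]. We put $[\![\mathcal F]\!]_G=\bigcup_i[\![\mathcal T_i]\!]_G$. Two forests are *equivalent* if they have the same solutions over every $G$.

If $\mathcal T$ is active, then $\mu$ extends to a solution of $\mathcal T$. Indeed, we can keep adding children that can be matched until none is left.

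### 2.2 Domination width

We recall the definitions from [16]. Let $\mathcal T$ be a subtree of a tree of $\mathcal F$, and let $X=\mathrm{vars}(\mathcal T)$. The *support* of $\mathcal T$ is the set of indices $i$ for which $\mathcal T_i^X$ exists. A *children assignment* $\Delta$ picks a child $\Delta(i)$ of $\mathcal T_i^X$ for each $i$ in a non-empty subset of the support. Let $\rho_\Delta(i)$ be a copy of $\mathrm{pat}(\Delta(i))$ in which the variables outside $X$ are replaced by fresh ones, and put
$$S_\Delta=\mathrm{pat}(\mathcal T)\cup\bigcup_{i\in\mathrm{dom}(\Delta)}\rho_\Delta(i).$$
The assignment is *valid* if $\mathrm{dom}(\Delta)$ contains every $i$ in the support with $\mathrm{pat}(\mathcal T_i^X)\subseteq S_\Delta$. Let $\mathbf{GtG}(\mathcal T)$ be the set of all $S_\Delta$ with $\Delta$ valid. Applying validity to the tree that contains $\mathcal T$ gives the following.

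> $(\dagger)$ For each $S\in\mathbf{GtG}(\mathcal T)$, some child $n$ of $\mathcal T$ satisfies $\mathrm{pat}(\mathcal T)\cup\mathrm{pat}(n)\to_X S$.

A set $\mathcal G$ of t-graphs is *$k$-dominated* (over $X$) if for each $S\in\mathcal G$ there is $S'\in\mathcal G$ with $\mathrm{ctw}(S',X)\le k$ and $S'\to_X S$. The *domination width* $\mathrm{dw}(\mathcal F)$ is the least $k\ge1$ for which all the sets $\mathbf{GtG}(\mathcal T)$ are $k$-dominated.

For a non-root node $n$, let $B_n$ be the union of the labels of its proper ancestors. The *branch treewidth* $\mathrm{bw}(\mathcal T)$ is the least $k\ge1$ such that $\mathrm{ctw}(B_n\cup\mathrm{pat}(n),\mathrm{vars}(B_n))\le k$ for all such $n$. The trees in a locally tractable class have bounded branch treewidth.

**Proposition 1** ([16, Theorem 1 and Proposition 5]). *For each fixed $k$, there is a polynomial-time algorithm that decides $\mu\in[\![\mathcal F]\!]_G$ whenever $\mathrm{dw}(\mathcal F)\le k$. Moreover, $\mathrm{dw}(\{\mathcal T\})=\mathrm{bw}(\mathcal T)$ for every wdPT $\mathcal T$.*

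## 3 Evaluation by tests of small treewidth

### 3.1 Test suites

A *test* is a pair $(U,Z)$, where $U$ is a t-graph and $Z$ is a set of variables. We read it as a CQ with free variables $Z$. Thus $(G,\mu)$ *passes* the test if $Z\subseteq\mathrm{dom}(\mu)$ and $U\to^{\mu|_Z}G$. The variables outside $Z$ are quantified and may be renamed freely.

**Definition 1** (Test suite). A finite set $\mathcal U$ of tests is a *test suite* for $\mathcal F$ if the truth of $\mu\in[\![\mathcal F]\!]_G$ depends only on $\mathrm{dom}(\mu)$ and on which tests of $\mathcal U$ are passed by $(G,\mu)$. The *width* of $\mathcal U$ is the maximum of $\mathrm{tw}(U,Z)$ over its tests, and its *size* is the sum of $|U|$.

For $k\le w$, let $\mathrm{ts}_{k,w}(N)$ be the least $s$ such that every wdPF of size at most $N$ and domination width at most $k$ has a suite of width at most $w$ and size at most $s$.

The *node tests* of $\mathcal F$ are the tests $(\mathrm{pat}(n),\mathrm{vars}(n))$. They have width $1$, and together with $\mathrm{dom}(\mu)$ they determine which trees are active.

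**Example 1.** Suppose that every tree of $\mathcal F$ has branch treewidth at most $k$. For each non-root node $n$, let $C_n$ be the core of $(B_n\cup\mathrm{pat}(n),\mathrm{vars}(B_n))$. If $n$ is a child of a subtree matched by $\mu$, then the test $(C_n\setminus B_n,\mathrm{vars}(B_n))$ is passed exactly when $\mathrm{pat}(n)\to^\mu G$. Adding the node tests gives a suite of width at most $k$ and size at most $2|\mathcal F|$. By Proposition 1, this covers all UNION-free queries of domination width at most $k$.

We need the following variant of the argument in the proof of [16, Theorem 1]. It uses t-graphs of bounded size in place of the pebble game.

Fix $\mathcal F$, $k$ and a mapping $\mu$ with domain $X$. Call a t-graph $C$ *small* if $\mathrm{tw}(C,X)\le k$ and $C$ has at most $3|\mathcal F|$ variables outside $X$. Write $S\rightsquigarrow G$ if every small $C$ with $C\to_X S$ satisfies $C\to^\mu G$.

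**Lemma 1.** *If $\mathrm{dw}(\mathcal F)\le k$, then the following are equivalent:*

1. *$\mu\notin[\![\mathcal F]\!]_G$.*
2. *For every active $\mathcal T_i$, some child $n_i$ of $\mathcal T_i^X$ has $\mathrm{pat}(n_i)\rightsquigarrow G$.*
3. *For every active $\mathcal T_i$, some $S\in\mathbf{GtG}(\mathcal T_i^X)$ has $\mathrm{ctw}(S,X)\le k$ and $S\to^\mu G$.*

*Proof.* The implication (1)$\Rightarrow$(2) follows by composing homomorphisms, and (3)$\Rightarrow$(1) follows from $(\dagger)$.

Assume (2). Let $I$ be the set of indices of active trees, fix $\ell\in I$, and put $\mathcal T=\mathcal T_\ell^X$. Let $\Delta$ be the children assignment for $\mathcal T$ with $\Delta(i)=n_i$ for $i\in I$. We claim that $S_\Delta\rightsquigarrow G$.

Let $h$ witness $C\to_X S_\Delta$ for a small $C$. Replace each variable that $h$ sends into $X\cup\mathbf I$ by its image. The result is still small, and it suffices to map it to $G$. So we may assume that $h$ sends every variable outside $X$ to a fresh variable of some $\rho_\Delta(i)$.

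Let $C_i$ consist of the triples of $C$ with a variable sent to a fresh variable of $\rho_\Delta(i)$. These fresh variables occur only in $\rho_\Delta(i)$. Hence $h(C_i)\subseteq\rho_\Delta(i)$, and the sets $C_i$ share no variable outside $X$. Each $C_i$ is small and satisfies $C_i\to_X\mathrm{pat}(n_i)$, so $C_i\to^\mu G$. Any remaining triple $t$ of $C$ has all its variables in $X$, and therefore lies in $\mathrm{pat}(\mathcal T)$ or in some $\mathrm{pat}(n_i)$. In both cases $\mu(t)\in G$, because $\mathcal T_\ell$ is active and $\{t\}$ is small. Combining these homomorphisms proves the claim.

If $\mathrm{pat}(\mathcal T_j^X)\subseteq S_\Delta$, then the claim shows that $j\in I$. Thus $\Delta$ is valid. By $k$-domination, some $S\in\mathbf{GtG}(\mathcal T)$ has $\mathrm{ctw}(S,X)\le k$ and $S\to_X S_\Delta$. The core of $(S,X)$ is small, so the claim yields $S\to^\mu G$. $\square$

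### 3.2 Upper bounds

We rely on the following result of Bodlaender and Hagerup.

**Proposition 2** ([4]). *Fix $1\le k\le w$. Every graph with at most $M$ vertices and treewidth at most $k$ has a tree decomposition of width at most $w$ whose tree has diameter $O(\sqrt M)$ if $w\ge2k$, and $O(\log M)$ if $w\ge3k-1$.*

**Theorem 1** (Upper bounds). *Fix $1\le k\le w$. Then $\mathrm{ts}_{k,w}(N)$ is at most $2^{O(N)}$. It is at most $2^{O(\sqrt N\log N)}$ if $w\ge2k$, and at most $N^{O(\log N)}$ if $w\ge3k-1$.*

*Proof.* Let $|\mathcal F|\le N$ and $\mathrm{dw}(\mathcal F)\le k$. For the first bound, take the node tests. For each subtree $\mathcal T$, add the cores of treewidth at most $k$ of the members of $\mathbf{GtG}(\mathcal T)$, with free variables $\mathrm{vars}(\mathcal T)$. This is a suite by item (3) of Lemma 1. A pair $(\mathcal T,\Delta)$ is described by two sets of nodes, so we have added at most $4^N$ tests, each with at most $N$ triples.

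For the other bounds, choose $D$ such that every graph with at most $3N$ vertices and treewidth at most $k$ has a rooted decomposition of width at most $w$ with at most $D$ nodes on each branch. By Proposition 2, it suffices to build a suite of width at most $w$ and size $N^{O(D)}$.

Fix a non-root node $n$. Let $Z_n$ be the set of variables that it shares with its parent, and let $Y=\mathrm{vars}(n)\setminus Z_n$. We unravel $\mathrm{pat}(n)$ as in [2, Lemma 1]. Consider all sequences of at most $D$ subsets of $Y$, each of size at most $w+1$. Under the prefix order, they form a tree with $N^{O(D)}$ nodes. For a sequence $\pi$, let $Y_\pi$ be its last set, or $\emptyset$ if $\pi$ is empty.

For $?y\in Y_\pi$ we define a copy $?y_\pi$. If the parent $\pi'$ of $\pi$ has $?y\in Y_{\pi'}$, then $?y_\pi={?y_{\pi'}}$. Otherwise $?y_\pi$ is a new variable. For each $\pi$ and each triple of $\mathrm{pat}(n)$ with all variables in $Z_n\cup Y_\pi$, put into $U_n$ the triple obtained by replacing every $?y\in Y_\pi$ by $?y_\pi$. The bags $\{?y_\pi : {?y}\in Y_\pi\}$ show that $\mathrm{tw}(U_n,Z_n)\le w$.

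Let $\mu$ have domain $X$, and suppose that $n$ is a child of some $\mathcal T_i^X$. Then $X\cap\mathrm{vars}(n)=Z_n$. We claim that
$$\mathrm{pat}(n)\to^\mu G\quad\Longrightarrow\quad U_n\to^\mu G\quad\Longrightarrow\quad\mathrm{pat}(n)\rightsquigarrow G.$$
The first implication holds because erasing the subscripts maps $U_n$ to $\mathrm{pat}(n)$.

For the second, let $h$ witness $C\to_X\mathrm{pat}(n)$ for a small $C$. Take a rooted decomposition of the Gaifman graph of $(C,X)$ as in the choice of $D$, with bags $\beta(b)$. For a node $b$, let $\pi(b)$ list the sets $h(\beta(b'))\cap Y$ for the nodes $b'$ from the root to $b$. If $h(?z)={?y}\in Y$, send $?z$ to $?y_{\pi(b)}$ for any $b$ with $?z\in\beta(b)$. This is well defined because these nodes form a subtree. Send every other variable to its image under $h$. The variables outside $X$ of any triple share a bag, so this map witnesses $C\to_X U_n$. The claim follows.

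By the claim and Lemma 1, $\mu\notin[\![\mathcal F]\!]_G$ holds exactly when, for every active $\mathcal T_i$, the test $(U_n,Z_n)$ is passed for some child $n$ of $\mathcal T_i^X$. These tests and the node tests form the required suite. $\square$

## 4 Lower bounds for test suites

### 4.1 Lower bounds and main theorem

**Theorem 2** (Lower bounds). *Fix $1\le k\le w$. Then $\mathrm{ts}_{k,w}(N)$ is at least $2^{\Omega(N)}$ if $w\le2k-1$, at least $2^{\Omega(\sqrt N)}$ if $w\le3k-2$, and at least $N^{\Omega(\log N)}$ in all cases. The last bound holds already for $k=1$, even if $w$ grows with $N$ subject to $w\le N^{1/7}$.*

Together, Theorems 1 and 2 give our main result.

**Theorem 3** (Main). *Fix $1\le k\le w$.*

1. *If $w\le2k-1$, then $\mathrm{ts}_{k,w}(N)=2^{\Theta(N)}$.*
2. *If $2k\le w\le3k-2$, then $2^{\Omega(\sqrt N)}\le\mathrm{ts}_{k,w}(N)\le2^{O(\sqrt N\log N)}$.*
3. *If $w\ge3k-1$, then $\mathrm{ts}_{k,w}(N)=N^{\Theta(\log N)}$.*

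### 4.2 Flat forests

All our constructions have the same shape. From now on, $X=\{?x\}$ and $R=\{(?x,p,?x)\}$. A *flat forest* consists of the trees
$$\mathcal T_0=R\ \mathrm{OPT}\ Q,\qquad \mathcal T_i=R\ \mathrm{OPT}\ A_{i1}\ \mathrm{OPT}\cdots\mathrm{OPT}\ A_{im}\quad(i\in[L]).$$
That is, each root is labelled $R$, and all other nodes are children of a root. We require the following.

- $Q$ contains the *marker* $(?z,f,?z)$, and each triple of $Q$ has a variable other than $?x$.
- $A_{ij}$ contains the *marker* $(?d_{ij},d,?d_{ij})$, and has no variables other than $?x$ and $?d_{ij}$.
- The IRIs $d$ and $f$ occur only in markers, and distinct children share no variable other than $?x$.

A *selection* is a function $\sigma:[L]\to[m]$. We put
$$A_\sigma=R\cup\bigcup_{i\in[L]}A_{i\sigma(i)},\qquad S_\sigma=A_\sigma\cup Q.$$

**Lemma 2.** *Let $\mathcal F$ be a flat forest.*

1. *If $\mathrm{dom}(\mu)=X$ and $R\to^\mu G$, then $\mu\notin[\![\mathcal F]\!]_G$ iff $S_\sigma\to^\mu G$ for some $\sigma$.*
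2. *For $k\geq1$, we have $\mathrm{dw}(\mathcal F)\le k$ iff the set of all $S_\sigma$ is $k$-dominated over $X$.*

*Proof.* In (1) all trees are active, so $\mu$ fails to be a solution exactly when each tree has a child that can be matched.

For (2), let $\mathcal T$ be a subtree. If $\mathcal T$ is a root, then an assignment is valid exactly when its domain contains all indices. So $\mathbf{GtG}(\mathcal T)$ consists of the $S_\sigma$, up to renaming. Otherwise the support of $\mathcal T$ is a single index. Then each member of $\mathbf{GtG}(\mathcal T)$ has just one variable outside $\mathrm{vars}(\mathcal T)$, and the set is $1$-dominated. $\square$

### 4.3 Proof of Theorem 2

The idea is to let each selection fold $Q$ onto a different copy of the $k$-th power of a path. A suite has to contain all these copies, and small treewidth limits how much they can overlap.

**The construction.** Let $\mathcal F_{L,m,k}$ be the flat forest with the following triples, in addition to the markers. For $i,i'\in[L]$ and $j,j'\in[m]$, the t-graph $Q$ contains
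$$(?v_{ij},c,a_{ij}),\qquad(?v_{ij},p,?x),\qquad(?x,p,?v_{ij}),$$
and it contains $(?v_{ij},p,?v_{i'j'})$ whenever $0<i'-i\le k$. The t-graph $A_{ij}$ contains $(?x,c,a_{ij'})$ for all $j'\ne j$. The size of this forest is $O(kLm^2)$.

Given $\sigma$, send $?v_{ij}$ to $?x$ whenever $j\ne\sigma(i)$, and fix all other variables. This maps $S_\sigma$ into itself. Apart from isolated vertices, the Gaifman graph of the image is the $k$-th power of the path $?v_{1\sigma(1)},\dots,?v_{L\sigma(L)}$, which has treewidth at most $k$. By Lemma 2, $\mathrm{dw}(\mathcal F_{L,m,k})\le k$.

**From suites to graphs.** Consider a graph in which each vertex has at most one label from $[L]\times[m]$. Call it *$(L,m,k)$-universal* if for every selection $\sigma$ it has vertices $u_1,\dots,u_L$ such that $u_i$ has label $(i,\sigma(i))$, and $u_i$ is adjacent to $u_{i'}$ whenever $0<i'-i\le k$. We say that these vertices *realise* $\sigma$. They are distinct, since their labels are.

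**Lemma 3.** *If $\mathcal F_{L,m,k}$ has a suite of width $w$ and size $s$, then some $(L,m,k)$-universal graph has treewidth at most $w$ and at most $3s$ vertices.*

*Proof.* We only use mappings with domain $X$, so we discard the tests $(U,Z)$ with $Z\not\subseteq X$. Rename the quantified variables so that they differ from $?x$ and each occurs in a single test. Let $\Gamma$ be the disjoint union of the Gaifman graphs of the tests. Give a vertex $u$ the label $(i,j)$ if this is the only pair for which $(u,c,a_{ij})$ belongs to the test containing $u$.

Fix $\sigma$, and let $W$ be the union of $R$ and all tests $U$ with $U\to_X S_\sigma$. Some homomorphism $h$ witnesses $W\to_X S_\sigma$. Therefore $(W,\mathrm{id}_X)$ and $(S_\sigma,\mathrm{id}_X)$ pass the same tests. By Lemma 2, $\mathrm{id}_X$ is not a solution over $S_\sigma$, so it is not a solution over $W$. By the same lemma, some $g$ witnesses $Q\to_X W$.

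Put $u_i=g(?v_{i\sigma(i)})$, so that $(u_i,c,a_{i\sigma(i)})\in W$. The only triple of $S_\sigma$ of the form $(\cdot,c,a_{i\sigma(i)})$ has subject $?v_{i\sigma(i)}$. Hence $h(u_i)={?v_{i\sigma(i)}}$. In particular, $u_i$ is neither an IRI nor $?x$, so it is a vertex of $\Gamma$. Since $?v_{i\sigma(i)}$ is the subject of no other triple with predicate $c$, the label of $u_i$ is $(i,\sigma(i))$. Finally, $(u_i,p,u_{i'})\in W$ whenever $0<i'-i\le k$. Thus $u_1,\dots,u_L$ realise $\sigma$. $\square$

**The size of universal graphs.** The next lemma accounts for the two thresholds.

**Lemma 4.** *Let $q\ge1$ and $m=2^{w+3}$. Let $\Gamma$ be an $(L,m,k)$-universal graph with $s$ vertices and treewidth at most $w$. Then $s\ge2^q$ in each of the following cases:*

1. *$w\le2k-1$ and $L=kq+k$.*
2. *$w\le3k-2$ and $L=2kq^2+k$.*

*Proof.* Fix a tree decomposition of $\Gamma$ of width at most $w$ with at most $s$ nodes, and order each bag. We shall encode $q$ values of any selection by two nodes and $(w+1)q$ bits.

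Let $u_1,\dots,u_L$ realise $\sigma$. For $1\le i\le L-k+1$, let $K_i=\{u_i,\dots,u_{i+k-1}\}$, and let $\tau_i$ be the set of nodes whose bags contain $K_i$. Each $\tau_i$ is a non-empty subtree. Write $i\sim j$ if $\tau_i$ and $\tau_j$ intersect. Since $K_i\cup K_{i+1}$ is a clique, we have $i\sim i+1$. Hence the union $\tau[a,b]$ of $\tau_a,\dots,\tau_b$ is a subtree, and each of its edges lies within one of them.

Call an interval $[a,b]$ of indices a *run* if there is $\ell\ge1$ such that $b-a\ge q\ell$, and $|i-j|\le\ell$ for all $i,j\in[a,b]$ with $i\sim j$. We first show that a run exists.

In case (1), suppose that $i\sim j$ with $j>i+k$. The set $M=\{u_{i+k},\dots,u_{j-1}\}$ is non-empty and connected, so the nodes whose bags meet it form a subtree. Every vertex of $K_i$ is adjacent to $u_{i+k}$, and every vertex of $K_j$ is adjacent to $u_{j-1}$. Thus this subtree and the $2k$ subtrees of the vertices of $K_i\cup K_j$ intersect pairwise. By the Helly property, some bag has at least $2k+1>w+1$ vertices, which is impossible. So $[1,kq+1]$ is a run with $\ell=k$.

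In case (2), either $[1,2kq^2+1]$ is a run with $\ell=2kq$, or there are $a\sim b$ with $b-a>2kq$. In the latter event, we claim that $[a,a+kq]$ or $[b-kq,b]$ is a run with $\ell=k$. Otherwise there are indices
$$a\le i<j<i'<j'\le b\quad\text{with}\quad i\sim j,\quad i'\sim j',\quad j-i>k,\quad j'-i'>k.$$
The subtrees $\tau[a,i]$, $\tau[j,i']$ and $\tau[j',b]$ intersect pairwise, because $i\sim j$, $i'\sim j'$ and $a\sim b$. So they share a node. Its bag contains a set $K_r$ with $r$ in each of the three intervals, and these three sets are disjoint. The bag then has at least $3k>w+1$ vertices, again a contradiction.

Now let $[a,b]$ be a run, witnessed by $\ell$. Choose nodes $\alpha\in\tau_a$ and $\omega\in\tau_b$, and let $\Pi$ be the path from $\alpha$ to $\omega$. It lies in $\tau[a,b]$. Put $i_1=a$ and $\gamma_1=\alpha$. Suppose that $i_r$ and a node $\gamma_r\in\tau_{i_r}\cap\Pi$ have been defined, and that $\omega\notin\tau_{i_r}$. Let $\gamma_{r+1}$ be the node of $\Pi$ following the last one in $\tau_{i_r}$. Choose $i_{r+1}\in[a,b]$ such that $\tau_{i_{r+1}}$ contains both of these nodes.

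Consecutive indices in this sequence are related by $\sim$, so $i_r\le a+(r-1)\ell$. If $\omega\in\tau_{i_r}$, then $i_r\sim b$, which gives $b\le a+r\ell$ and hence $r\ge q$. So $i_1,\dots,i_q$ are all defined. They are distinct, since each subtree reaches further along $\Pi$ than the previous one.

The *code* of $\sigma$ consists of $\alpha$, $\omega$ and, for each $r\in[q]$, the set of positions that $K_{i_r}$ occupies in the bag of $\gamma_r$. There are at most $s^2\,2^{(w+1)q}$ codes. From the code and $\gamma_r$ we recover $K_{i_r}$, then $\tau_{i_r}$, and then $\gamma_{r+1}$. So the code determines $K_{i_1},\dots,K_{i_q}$, whose labels reveal $\sigma$ on at least $q$ arguments. At most $m^{L-q}$ selections can therefore share a code, and
$$m^L\le s^2\,2^{(w+1)q}\,m^{L-q}.$$
As $m=2^{w+3}$, this gives $s^2\ge4^q$. $\square$

For larger widths we count along the branches of an elimination forest, in the manner of [17, 11].

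**Lemma 5.** *For all sufficiently large $L$, every $(L,L,1)$-universal graph of treewidth at most $\sqrt L$ has at least $L^{(\log L)/3}$ vertices.*

*Proof.* Let the graph have $s$ vertices, where we may assume $s\le L^{\log L}$. By repeatedly removing balanced separators, we arrange the vertices in a rooted forest so that, of any two adjacent vertices, one is an ancestor of the other. For large $L$, each branch has at most $(\sqrt L+1)(1+\log s)\le L^{2/3}$ vertices.

Every path of the graph with $L$ vertices has at least $q=\lceil\log(L+1)\rceil$ of them on one branch. Indeed, one vertex of the path is an ancestor of all the others. Remove it and continue in the longer remaining subpath, which has at least $(L-1)/2$ vertices.

There are at most $s\,L^{2q/3}$ sets of $q$ vertices that lie on a common branch. If such a set lies on a path realising $\sigma$, its labels determine $q$ values of $\sigma$. Hence $L^L\le s\,L^{2q/3}L^{L-q}$, and so $s\ge L^{q/3}$. $\square$

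**Completing the proof.** With the parameters of Lemma 4 and fixed $k$ and $w$, the forest $\mathcal F_{L,m,k}$ has size $O(q)$ in case (1) and $O(q^2)$ in case (2). Choose $q$ as large as the size bound $N$ allows. Lemmas 3 and 4 then give the first two bounds of Theorem 2.

For the third bound, use $\mathcal F_{L,L,1}$ with $L=\Theta(N^{1/3})$. For large $N$ we have $N^{1/7}\le\sqrt L$, so Lemmas 3 and 5 apply. $\square$

Lemma 3 also explains the restriction $w\ge k$. For $L>k$, a universal graph contains a clique on $k+1$ vertices, so $\mathcal F_{L,m,k}$ has no suite of width less than $k$.

## 5 Rewriting within the well-designed fragment

A suite may use any test it needs. A well-designed query is more constrained, because every child that it tests also produces solutions. In this section we show that this can rule out small branch treewidth altogether.

**Theorem 4** (No rewriting). *For every non-empty graph $H=(V,E)$ there is a wdPF $\mathcal F_H$ with two trees, size $O(|V|+|E|)$ and domination width $1$, such that every wdPF equivalent to $\mathcal F_H$ contains a tree of branch treewidth at least $\mathrm{tw}(H)$.*

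Bounded-degree expanders have linear treewidth [9], so the bound can be $\Omega(|\mathcal F_H|)$. The main ingredient is that every rewriting of a flat forest must contain a tree that behaves like $\mathcal T_0$.

**Lemma 6.** *Let $\mathcal F$ be a flat forest, $\sigma$ a selection, and $\mathcal F'$ a wdPF equivalent to $\mathcal F$. Then some $\mathcal T\in\mathcal F'$ has the following properties:*

1. *$\mathcal T^X$ exists, has a child, and satisfies $\mathrm{pat}(\mathcal T^X)\subseteq A_\sigma$.*
2. *If $\mathrm{dom}(\mu)=X$, $\mathrm{pat}(\mathcal T^X)\to^\mu G$ and $\mu\notin[\![\mathcal T]\!]_G$, then $\mathrm{pat}(\mathcal T)\cup Q\to^\mu G$.*
3. *$Q\to_X\mathrm{pat}(\mathcal T^X)\cup\mathrm{pat}(n)$ for every child $n$ of $\mathcal T^X$.*

*Proof.* The IRI $f$ does not occur in $A_\sigma$, so $\mathrm{id}_X$ is a solution of $\mathcal T_0$ over $A_\sigma$. Choose $\mathcal T\in\mathcal F'$ with $\mathrm{id}_X\in[\![\mathcal T]\!]_{A_\sigma}$. Then $\mathrm{pat}(\mathcal T^X)\subseteq A_\sigma$.

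By Lemma 2, $\mathrm{id}_X$ is not a solution of $\mathcal F$ over $S_\sigma$. It therefore extends properly to a solution $\nu$ of $\mathcal T$ over $S_\sigma$. By equivalence, $\nu$ is a solution of some $\mathcal T_i\in\mathcal F$.

Suppose that $i\ge1$. The markers force $\nu$ to send each of its variables other than $?x$ to some frozen $?d_{i'\sigma(i')}$. Thus no value of $\nu$ is a frozen variable from $\mathrm{vars}(Q)\setminus X$. Every triple of $Q$ contains such a variable, so $\nu$ maps $\mathrm{pat}(\mathcal T^{\mathrm{dom}(\nu)})$ into $A_\sigma$. This subtree contains a child of $\mathcal T^X$, which contradicts $\mathrm{id}_X\in[\![\mathcal T]\!]_{A_\sigma}$.

Hence $i=0$ and $X\cup\mathrm{vars}(Q)\subseteq\mathrm{vars}(\mathcal T)$. In particular, (1) holds. The mapping $\mathrm{id}_{\mathrm{vars}(\mathcal T)}$ is a solution of $\mathcal T$ over $\mathrm{pat}(\mathcal T)$, so $\mathrm{vars}(\mathcal T)$ is the domain of a solution of $\mathcal F$. This forces $\mathrm{vars}(\mathcal T)=X\cup\mathrm{vars}(Q)$.

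Under the hypotheses of (2), $\mu$ extends properly to a solution of $\mathcal T$. This is also a solution of $\mathcal F$, and its domain meets $\mathrm{vars}(Q)\setminus X$. So it is a solution of $\mathcal T_0$ with domain $\mathrm{vars}(\mathcal T)$, and it maps both $\mathrm{pat}(\mathcal T)$ and $Q$ into $G$. Finally, (3) follows from (2) with $G=\mathrm{pat}(\mathcal T^X)\cup\mathrm{pat}(n)$ and $\mu=\mathrm{id}_X$. $\square$

*Proof of Theorem 4.* Orient the edges of $H$ arbitrarily, and let
$$K=\{(a_{u,j},e,a_{v,j}) : (u,v)\in E,\ j\in\{1,2\}\}.$$
Let $\mathcal F_H$ be the flat forest with $L=1$ and $m=2$ whose children, apart from the markers, are
$$Q=\{(?v,c_v,?t) : v\in V\}\cup\{(?u,e,?v) : (u,v)\in E\},$$
$$A_{1j}=K\cup\{(a_{v,j},c_v,?d_{1j}) : v\in V\}.$$
We identify a selection with its value $j\in\{1,2\}$. Sending each $?v$ to $a_{v,j}$ and $?t$ to $?d_{1j}$ maps $S_j$ onto a subset of itself whose Gaifman graph has no edges. Hence $\mathrm{dw}(\mathcal F_H)=1$.

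Given an equivalent forest, apply Lemma 6 with the selection $1$ to obtain $\mathcal T$. The only variable of $\mathrm{pat}(\mathcal T^X)$ is $?x$, so item (1) gives $\mathrm{pat}(\mathcal T^X)\subseteq R\cup K\subseteq S_1\cap S_2$. The mapping $\mathrm{id}_X$ is a solution over neither $S_1$ nor $S_2$. By item (2), $\mathrm{pat}(\mathcal T)\to_X S_j$ for both values of $j$.

Let $n$ be any child of $\mathcal T^X$, and let $C$ be the core of $(\mathrm{pat}(\mathcal T^X)\cup\mathrm{pat}(n),X)$. Using item (3), we have homomorphisms $g:Q\to C$ and $h_j:C\to S_j$, all fixing $?x$. The predicate $c_v$ forces
$$h_j(g(?v))\in\{?v,\ a_{v,j}\}\qquad(v\in V,\ j\in\{1,2\}).$$
It follows that the terms $g(?v)$ are distinct. None of them is $?x$ or an IRI, since such a term would be fixed by both $h_1$ and $h_2$. So $g$ embeds $H$ in the Gaifman graph of $(C,X)$.

In the forest $\{\mathcal T\}$, the set $\mathbf{GtG}(\mathcal T^X)$ is therefore non-empty, and all its members have cores of treewidth at least $\mathrm{tw}(H)$. By Proposition 1, $\mathrm{bw}(\mathcal T)=\mathrm{dw}(\{\mathcal T\})\ge\mathrm{tw}(H)$. $\square$

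## 6 The recognition problem

### 6.1 Recognising small domination width

**Theorem 5** (Recognition). *For every fixed $k\ge1$, deciding whether $\mathrm{dw}(\mathcal F)\le k$ is $\Pi_2^p$-complete. Moreover, for some $\delta>0$ it is $\Pi_2^p$-hard to distinguish $\mathrm{dw}(\mathcal F)=1$ from $\mathrm{dw}(\mathcal F)>\max\{1,\delta|\mathcal F|\}$.*

The upper bound was noted in [16]. For all subtrees $\mathcal T$ and valid $\Delta$, one guesses a valid $\Delta'$, a homomorphism from $S_{\Delta'}$ to $S_\Delta$, and a homomorphism from $S_{\Delta'}$ to a subset of itself of treewidth at most $k$. We now prove hardness.

**The reduction.** We reduce from the truth of formulas
$$\varphi=\forall y_1\cdots\forall y_L\,\exists y_{L+1}\cdots\exists y_{L'}\ \psi,$$
where $L\ge1$ and $\psi$ is in 3-CNF. This problem is $\Pi_2^p$-complete [18].

Let $V$ consist of the propositional variables and the clauses. Let $H=(V,E)$ be the union of the incidence graph of $\psi$ and a connected bounded-degree expander on $V$, with edges oriented arbitrarily. After padding $\varphi$ with unused existential variables, $H$ can be built in polynomial time [7]. It has $O(|V|)$ edges and treewidth $\Omega(|V|)$ [9]. Padding also lets us make $\mathrm{tw}(H)$ exceed any given constant.

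A *value* of a propositional variable is a truth assignment to it. A *value* of a clause is a satisfying assignment to its variables. For each $v\in V$ and each value $b$ of $v$, take an IRI $a_{v,b}$. Let $K$ consist of the triples

- $(a_{v,b},c_v,?x)$, where $v$ is not a universal variable and $b$ is a value of $v$;
- $(a_{u,b},e,a_{v,b'})$, where $(u,v)\in E$ and the values $b$ and $b'$ agree on their common variables.

The flat forest $\mathcal F_\varphi$ has one tree $\mathcal T_i$ for each universal variable $y_i$, with one child $A_{ib}$ for each of its two values. Besides its marker, $A_{ib}$ contains the triple $(a_{y_i,b},c_{y_i},?x)$. The two children of $\mathcal T_1$ also contain $K$. Apart from its marker,
$$Q=\{(?v,c_v,?x) : v\in V\}\cup\{(?u,e,?v) : (u,v)\in E\}.$$
We have $|\mathcal F_\varphi|=O(|V|)$. Selections are truth assignments to the universal variables, and we call a selection *good* if it extends to a satisfying assignment of $\psi$.

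**Correctness of the reduction.** We prove slightly more than is needed here.

**Lemma 7.** *If $\sigma$ is good, then $\mathrm{ctw}(S_\sigma,X)=1$. Otherwise, every t-graph $S$ with $Q\to_X S\to_X S_\sigma$ has $\mathrm{ctw}(S,X)\ge\mathrm{tw}(H)$.*

*Proof.* A satisfying extension of $\sigma$ induces a value $b(v)$ for each $v\in V$. Sending $?v$ to $a_{v,b(v)}$ maps $S_\sigma$ onto $A_\sigma\cup\{(?z,f,?z)\}$, whose Gaifman graph has no edges.

Now suppose that $\sigma$ is not good, and let $h$ witness $Q\to_X S_\sigma$. Because of the predicate $c_v$, the term $h(?v)$ is either $?v$ or some $a_{v,b}$. No triple with predicate $e$ joins a variable to an IRI, and $H$ is connected. So $h$ either fixes all the $?v$ or sends them all to IRIs. In the second case, the values of the propositional variables extend $\sigma$, and the incidence edges ensure that they satisfy every clause. This is impossible, so $h$ fixes all the $?v$.

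Apply this to a composition $Q\to_X C\to_X S_\sigma$, where $C$ is the core of $(S,X)$. The first homomorphism must send the $?v$ to distinct variables outside $X$. Hence it embeds $H$ in the Gaifman graph of $(C,X)$. $\square$

If $\varphi$ is true, then all selections are good, and $\mathrm{dw}(\mathcal F_\varphi)=1$ by Lemma 2. If $\varphi$ is false, take a selection $\sigma$ that is not good. Every $S_{\sigma'}$ contains $Q$, so those that map to $S_\sigma$ have cores of treewidth at least $\mathrm{tw}(H)$. Hence $\mathrm{dw}(\mathcal F_\varphi)\ge\mathrm{tw}(H)=\Omega(|\mathcal F_\varphi|)$. This proves Theorem 5. $\square$

The gap makes the hardness independent of the measure used to describe the tractable classes.

**Corollary 1.** *Let $\kappa$ be any function from wdPFs to $\mathbb N$ that is bounded on exactly the classes of bounded domination width. For every sufficiently large constant $r$, deciding $\kappa(\mathcal F)\le r$ is $\Pi_2^p$-hard.*

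*Proof.* Let $r$ be any bound for $\kappa$ on the forests of domination width $1$. The forests with $\kappa\le r$ have domination width at most some $k$. Use the reduction with $\mathrm{tw}(H)>k$. $\square$

### 6.2 Recognisable syntax

Recognising CQs whose cores have treewidth at most $k$ is also hard [5]. Nevertheless, each of them has an equivalent of no greater size in an easily recognised class, namely its core. We show that bounded domination width is unlikely to admit such a class.

**Theorem 6** (No recognisable syntax). *Let $\mathcal C$ be a class of wdPFs of bounded domination width whose membership problem is in $\Sigma_2^p$. Suppose that every wdPF of domination width $1$ has an equivalent in $\mathcal C$ whose encoding is at most polynomially longer. Then $\Sigma_2^p=\Pi_2^p$.*

The rewriting is only assumed to exist, and need not be efficiently computable. We cannot simply guess it and check equivalence, since equivalence of wdPFs is itself $\Pi_2^p$-complete [15]. Instead, we check a weaker property supplied by Lemma 6.

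*Proof.* Let $k$ bound the domination width on $\mathcal C$. Given $\varphi$, build $\mathcal F_\varphi$ with $\mathrm{tw}(H)>k$. Guess a wdPF $\mathcal F'$ of polynomial length and a set $\mathcal K\subseteq\mathcal F'$ of trees $\mathcal T$ for which $\mathcal T^X$ exists. Accept if the following conditions hold:

1. $\mathcal F'\in\mathcal C$.
2. $Q\to_X\mathrm{pat}(\mathcal T^X)\cup\mathrm{pat}(n)$ for all $\mathcal T\in\mathcal K$ and all children $n$ of $\mathcal T^X$.
3. For every selection $\sigma$, some $\mathcal T\in\mathcal K$ has $\mathrm{pat}(\mathcal T^X)\subseteq S_\sigma$.
4. For every selection $\sigma$, we have $\mathrm{id}_X\notin[\![\mathcal F']\!]_{S_\sigma}$.

Condition (1) is in $\Sigma_2^p$, condition (2) is in NP, and condition (3) is in coNP. Given (1), we can check (4) in coNP using the algorithm of Proposition 1. So this is a $\Sigma_2^p$ procedure.

Suppose that $\varphi$ is true. Then $\mathrm{dw}(\mathcal F_\varphi)=1$, so we can guess an equivalent $\mathcal F'\in\mathcal C$. Let $\mathcal K$ consist of the trees given by Lemma 6 as $\sigma$ ranges over all selections. That lemma gives (2) and (3), and Lemma 2 gives (4).

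Conversely, suppose that the procedure accepts. Fix $\sigma$ and take $\mathcal T$ from (3). This tree is active for $(S_\sigma,\mathrm{id}_X)$. By (4) and Lemma 1 applied to $\mathcal F'$, some $S\in\mathbf{GtG}(\mathcal T^X)$ has $\mathrm{ctw}(S,X)\le k$ and $S\to_X S_\sigma$. By $(\dagger)$ and (2), we also have $Q\to_X S$. Since $k<\mathrm{tw}(H)$, Lemma 7 shows that $\sigma$ is good. Thus $\varphi$ is true.

We have placed a $\Pi_2^p$-complete problem in $\Sigma_2^p$, so the two classes coincide. $\square$

If FPT $\ne$ W[1], then by [16, Theorem 3] the bounded width hypothesis in Theorem 6 can be replaced by polynomial-time evaluation of $\mathcal C$.

## 7 Conclusions

We have shown that the usual ways of simplifying tractable CQs do not carry over to well-designed queries with UNION. For queries of domination width $k$, replacing the pebble game by tests of bounded treewidth costs $N^{\Theta(\log N)}$ at best in the worst case, and reaching this cost requires treewidth $3k-1$ (Theorem 3). Rewriting into unions of trees of small branch treewidth can be impossible (Theorem 4). The $\Pi_2^p$ bound for recognition is tight (Theorem 5), and no succinct syntax of bounded domination width is recognisable in $\Sigma_2^p$ unless the polynomial hierarchy collapses (Theorem 6).

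Several questions remain. The middle case of Theorem 3 leaves a logarithmic factor in the exponent. Our lower bounds for suites concern plain CQ tests, and we do not know what happens when tests may contain inequalities or disjunction under quantifiers. Theorem 4 does not cover rewritings that use FILTER or SELECT. Finally, the reduction for Theorem 5 uses an unbounded number of trees, and it would be interesting to determine the complexity of recognition when this number is a constant greater than one.
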